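# On the shrinkage of local polynomial curve estimators when the design is dependent

Claude

*Autonomous unpublished manuscript*

Cheng, Hall and Titterington (1997) showed that, for independent design points, the unconditional mean squared error of a shrunken local linear estimator obeys the classical variance and bias formula. We show that much less than independence is needed, provided shrinkage keeps the effective local sample size above a level set by a heavy-tailed density estimator. Assume that the mean is smooth, that the errors are uncorrelated given the design, and that the design obeys a local law of large numbers with a continuous positive limit. We prove the formula up to the boundary, in every degree and dimension, with a remainder bounded by a moment of an explicit random radius.

For local linear smoothing of identically distributed design points on an interval, the remainder is negligible under pairwise independence, whenever $h\to0$ and $nh\to\infty$. For $h$ of size $n^{-1/5}$ it is also negligible if the pairwise mixing coefficients are $o(k^{-4/5})$. This condition is best possible: for some stationary design with strong mixing coefficients $O(k^{-4/5})$, no estimator satisfies the formula for all smooth means.

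*Keywords:* Boundary effects, dependent design, mean squared error, pairwise independence, ridge parameter, sparse design, strong mixing

## 1. Introduction

Much of the appeal of local linear smoothing rests on one formula. For an estimator $\hat g$ of a regression mean $g$, computed from $n$ observations with kernel $K$ and bandwidth $h$, it reads

$$E(\hat g-g)^2=(nh)^{-1}\kappa_1\sigma^2f^{-1}+h^4\kappa_2(g'')^2+o\{(nh)^{-1}+h^4\}. \tag{1}$$

Here $f$ is the design density and $\sigma^2$ the error variance. If $K$ is a density with mean zero then $\kappa_1=\int K^2$ and $\kappa_2=\frac14(\int u^2K)^2$. There are analogues for higher degrees, higher dimensions and boundary points (Ruppert and Wand, 1994). For the naive estimator with a compactly supported kernel, however, (1) holds only conditionally on the design, and in probability. The actual variance is infinite (Seifert and Gasser, 1996).

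Several repairs are known when the design points are independent. Fan (1993) obtained (1) by adding a ridge to the denominator; see also Deng, Chu and Cheng (2001). Cheng, Hall and Titterington (1997), henceforth CHT, proposed shrinking towards a second curve estimator. Their Theorem 2.1 gives (1) in the interior of the design interval, if $h$ and $(nh)^{-1}$ decrease polynomially fast. Hall and Marron (1997) found necessary and sufficient conditions on the shrinkage parameter, and showed that many infinitely supported kernels need no shrinkage.

For dependent data the emphasis has been different. Masry and Fan (1997) proved asymptotic normality under mixing conditions. Johannes and Subba Rao (2007) gave order-of-magnitude bounds for kernel estimators under pairwise mixing. Delattre and Gaïffas (2011) obtained moment bounds of optimal order, without exact constants, for a truncated kernel estimator under summable $\beta$-mixing. Linke *et al.* (2022) proved consistency of a reweighted local linear estimator without dependence conditions.

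In this paper we obtain the exact unconditional formula under pairwise conditions on the design, which need not even be summable. We require no stationarity, no joint densities and no known bound on $g$ or $f$. We know of no earlier result of this kind. Our estimator belongs to the general family of CHT, but is not the member that they recommend. Some change is unavoidable, because theirs can have infinite variance under pairwise independence.

The setting is as follows. We observe $Y_i=g(X_i)+e_i$ for $1\le i\le n$. The design $\chi=(X_1,\dots,X_n)$ consists of points of $\mathcal I=[0,1]^d$ with an arbitrary joint distribution, which may depend on $n$. As in CHT, given $\chi$ the $e_i$ are uncorrelated, with zero means and variances $\sigma(X_i)^2$. Thus, unlike some of the time series work above, we do not cover autoregression. We fit polynomials of degree $p\ge1$, put $s=p+1$, and write $|\cdot|$ for the maximum norm.

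Fix $x\in\mathcal I$ and weights $k_i\ge0$. Let $\mathcal P$ be the set of polynomials $P$ of degree at most $p$ with $P(0)=1$, and define

$$\nu=\min_{P\in\mathcal P}\sum_i k_iP(X_i-x)^2,\qquad w_i=k_iP(X_i-x),$$

where the second $P$ is any minimizer. Then $\nu$ is the Christoffel function of the weighted design, and acts as an effective local sample size. The minimizer is orthogonal, for the weights $k_i$, to the polynomials of degree at most $p$ that vanish at zero. Hence, for every polynomial $Q$ of degree at most $p$,

$$\sum w_iQ(X_i-x)=\nu Q(0),\qquad \sum w_i^2\le\nu\max k_i,\qquad \Big(\sum|w_i|\Big)^2\le\nu\sum k_i. \tag{2}$$

Unless stated otherwise we take $k_i=K\{(X_i-x)/h\}$. The naive estimator is $\bar g=\nu^{-1}\sum w_iY_i$, defined when $\nu>0$. Following CHT, we shrink it by an amount $\epsilon\ge0$ towards a target $\tilde g$, by choosing $Q$ to minimize

$$\sum k_i\{Y_i-Q(X_i-x)\}^2+\epsilon\{\tilde g(x)-Q(0)\}^2.$$

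By the same orthogonality, the resulting value of $Q(0)$ is

$$\hat g=\Big(\sum w_iY_i+\epsilon\tilde g\Big)\Big/(\nu+\epsilon). \tag{3}$$

Section 2 specifies $\epsilon$ and $\tilde g$, and states the main theorem. Section 3 gives lower bounds and shows how earlier methods fail. All proofs are in the Appendix.

## 2. Methodology

Put $\rho=(nh^d)^{-1}+h^{2s}$. Let $K$ be a Riemann integrable probability density that vanishes outside $[-1,1]^d$ and has positive mass in each orthant. Let $L$ be a continuous probability density such that $(1+|u|)^{2s+d}L(u)$ is bounded away from zero and infinity. Let $H$ be a second bandwidth, with $H^{2s}/\rho$ bounded away from zero and infinity. Both bandwidths are non-random. When $d=p=1$ we may take $L$ to be Student's $t$ density with four degrees of freedom, and if $h$ is of size $n^{-1/5}$ we may take $H=h$.

Let $N(r)$ be the number of design points with $|X_i-x|\le r$. Let $V(r)$ be the value of $\nu$ when these points have weight one and the others have weight zero. Note that $V(r)\le N(r)$. We allow either of two targets, in which $\bar Y=n^{-1}\sum Y_i$.

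**(T1)** Among the radii $r=H,2H,4H,\dots$ not exceeding 1, choose the smallest that minimizes $b(r)=\{1+r^{2s}N(r)\}/V(r)$. If the minimum is at most 1, let $\tilde g$ be the naive estimator with uniform weights and that radius. Otherwise let $\tilde g=\bar Y$.

**(T2)** When $d=p=1$, compute $\tilde w_i$ and $\tilde\nu$ from the weights $L\{(X_i-x)/H\}$, and let
$$\tilde g=\Big(\sum\tilde w_iY_i+\bar Y\Big)\Big/(\tilde\nu+1).$$

Target (T2) is the one proposed by CHT, with one pseudo-observation added. Design-dependent radii like that in (T1) were used by Guerre (2000) and Gaïffas (2005).

To determine the amount of shrinkage, fix $\theta>0$ and define

$$\hat f(x)=\frac1{nH^d}\sum L\Big(\frac{X_i-x}H\Big),\qquad m=\theta\max\Big\{\sum k_i,\ nh^d\hat f(x)\Big\}. \tag{4}$$

We ask that $\epsilon\ge0$ be a function of $x$ and $\chi$ satisfying

$$\nu+\epsilon\ge m. \tag{5}$$

These requirements on $K$, $L$, $H$, $\tilde g$ and $\epsilon$ make up conditions $(C_1)$. The rule that we suggest is the smallest one permitted,

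$$\epsilon=\max(m-\nu,0),\qquad\text{with}\quad\theta<\nu_0=\min_O\min_{P\in\mathcal P}\int_OKP^2, \tag{6}$$

where $O$ ranges over the orthants. The constant $\nu_0$ is positive and depends only on $K$ and $p$. When $d=p=1$ it equals $19/128$ for the Epanechnikov kernel and $81/512$ for the biweight, so $\theta=0.1$ serves for both.

Rule (6) leaves the naive estimator alone where the design is adequate, as does the eigenvalue correction of Gaïffas (2005). Its distinctive feature is the level $m$. Because $L$ has heavy tails, $m$ decreases only polynomially as a gap opens around $x$. The tail index is chosen so that the variance admitted in a gap of radius $r\ge H$ is $O(r^{2s})$, the size of the unavoidable squared bias.

To describe the effect of the design, fix $B\ge1$. Call a radius $r\in(0,1]$ *regular* at $x$ if

$$N(r)\le Bnr^d\qquad\text{and}\qquad V(r)\ge nr^d/B.$$

Let $\Lambda=\Lambda(x)$ be the supremum of the irregular radii, or zero if there are none. The estimator does not depend on $B$.

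Conditions $(C_2)$ are that $g$ has $s$ continuous derivatives on $\mathcal I$, that $\sigma$ is continuous there, and that $h\to0$ and $nh^d\to\infty$. Write $F_n(A)$ for the proportion of design points in $A$, and $F(A)=\int_Af$, where $f$ is a continuous density on $\mathcal I$. The local law of large numbers that we use is

$$\sup_AE|F_n(A)-F(A)|=o(h^d), \tag{7}$$

where $A$ ranges over rectangles (products of intervals) in $\mathcal I$ with sides at most $h$.

Finally, let $\mathcal I_x=\{u:x+hu\in\mathcal I\}$, let $P_x$ minimize $\int_{\mathcal I_x}KP^2$ over $\mathcal P$, and put $K_x=KP_x/\int_{\mathcal I_x}KP_x^2$. The classical approximation to mean squared error is

$$M(x)=\frac{\sigma(x)^2}{nh^df(x)}\int_{\mathcal I_x}K_x^2+h^{2s}\Big\{\frac1{s!}\int_{\mathcal I_x}K_x(u)\,(u\cdot\nabla)^sg(x)\,du\Big\}^2. \tag{8}$$

If $d=p=1$, $\int uK=0$ and $h\le x\le1-h$, then $K_x=K$ and $M(x)$ is the sum of the first two terms on the right of (1). Throughout, $Z_n(x)=o_p(1)$ uniformly means that $\sup_xP\{|Z_n(x)|>\delta\}\to0$ for each $\delta>0$.

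**Theorem 2.1.** *Assume $(C_1)$ and $(C_2)$, and fix $B\ge1$.*

*(a) There is a constant $C$ such that, for every design, every $x\in\mathcal I$ and every $n$ for which $h,H\le\frac12$,*

$$E[\{\hat g(x)-g(x)\}^2\mid\chi]\le C\{\rho+\Lambda(x)^{2s}\}.$$

*(b) Assume also (7), and let $\mathcal J$ be a compact subset of $\mathcal I$ on which $f>0$. Let $\epsilon$ be given by (6) or, more generally, let $\epsilon=o_p(nh^d)$ uniformly on $\mathcal J$. Then, for a constant $C$ and uniformly in $x\in\mathcal J$,*

$$\big|E\{\hat g(x)-g(x)\}^2-M(x)\big|\le o(\rho)+C\,E\Lambda(x)^{2s}. \tag{9}$$

*In particular, if $\sup_{\mathcal J}E\Lambda^{2s}=o(\rho)$ then, uniformly in $x\in\mathcal J$,*

$$E\{\hat g(x)-g(x)\}^2=M(x)+o(\rho). \tag{10}$$

The condition on $\Lambda$ can often be checked from the distributions of pairs of design points. Put $\beta=2s/(2s+d)$. Let $a(k)$ be the supremum of $|\mathrm{cov}\{I(X_i\in A),I(X_j\in A)\}|$ over all $n$, all $i,j$ with $|i-j|=k$, and all rectangles $A$. For a stationary sequence, $a(k)$ does not exceed the strong mixing coefficient $\alpha(k)$.

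**Corollary 2.2.** *Assume $(C_1)$ and $(C_2)$, let $\epsilon$ be given by (6), and let $f$ be continuous and positive on $\mathcal I$. Then (10) holds uniformly on the whole of $\mathcal I$ in each of the following cases.*

*(i) The $X_i$ are pairwise independent, with density $f$.*

*(ii) The $X_i$ have density $f$, $p\ge d$, $a(k)=o(k^{-\beta})$ and $h^{-2d}=O(n^\beta)$.*

*(iii) The discrepancy $D_n=\sup_A|F_n(A)-F(A)|$, taken over all rectangles, satisfies $E(D_n/h^d)^q\to0$, where $q=\max(1,2s/d)$.*

Consider $d=p=1$. Case (i) gives (1) with independence weakened to pairwise independence, and with the polynomial restrictions of CHT on $h$ removed. Case (ii) gives (1) if $a(k)=o(k^{-4/5})$ and $h\ge\text{const.}\,n^{-2/5}$, a range that includes the optimal bandwidth. Case (iii) includes fixed designs with $D_n=o(h)$.

At the ends of the interval, (10) gives exact constants without further restriction on the shrinkage. They are the usual boundary constants, and differ from those mentioned informally by CHT. For the Epanechnikov kernel, for instance, the variance at an endpoint is inflated by a factor of about 7.5 rather than 2.

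## 3. Optimality properties

In this section the errors are independent of one another and of the design, and have a fixed distribution with zero mean and unit variance. An estimator $\check g$ may be any function of the data. We first examine the remainder in (9) and the mixing rate in Corollary 2.2.

Let $\Gamma(x)=\min_i|X_i-x|$. Every radius less than $\Gamma(x)$ is irregular, so $\Gamma\le\Lambda$. Let $\mathcal G$ be the class of infinitely differentiable functions whose partial derivatives of orders $0,\dots,s$ are bounded by 1 on $\mathcal I$.

**Theorem 3.1.** *(a) There is $c=c(d,p)>0$ such that, for every design distribution, every $n$, every $x$ and every $\check g$,*

$$\sup_{g\in\mathcal G}E\{\check g(x)-g(x)\}^2\ge c\,E\Gamma(x)^{2s}.$$

*(b) Let $h$ be of exact order $n^{-1/(2s+d)}$. There is a strictly stationary design sequence, with uniform marginal distribution and $\alpha(k)=O(k^{-\beta})$, such that at no point $x$ does any sequence of estimators satisfy (10) for all infinitely differentiable $g$. If $p\ge d$, this design satisfies (7), and $\sup_{\mathcal I}E\Lambda^{2s}=O(\rho)$ for a suitable $B$.*

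By part (a), no estimator can avoid a worst-case error of the size of the remainder in (9) when $E\Gamma^{2s}$ and $E\Lambda^{2s}$ are comparable. By part (b), when $p\ge d$ we cannot replace $o$ by $O$ in the condition on $\Lambda$ in Theorem 2.1, or in the condition on $a(k)$ in Corollary 2.2. In particular, $4/5$ is the exact mixing threshold for (1) at the optimal bandwidth. We do not determine the threshold for $p<d$.

Our second result explains the form of the estimator. Let $d=p=1$, and let $X_i$ be the fractional part of $U+iW$, where $U$ and $W$ are independent and uniform on $[0,1)$. This is a classical example of a stationary sequence of pairwise independent uniform variables. By Corollary 2.2(i), our estimator satisfies (10) for it.

**Theorem 3.2.** *For this design and any $x\in[0,1]$ the following hold.*

*(a) Let $n\ge2$. Any estimator $\sum\ell_i(\chi)Y_i$ with $\sum\ell_i=1$ and $\sum\ell_iX_i=x$ has infinite mean squared error.*

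*(b) Let $nh\to\infty$ and $h=O(n^{-1/5})$. No sequence of estimators that depend only on $\chi$ and on the $Y_i$ with $|X_i-x|\le h$ satisfies (10) for all constant $g$.*

Part (a) applies to the estimator in Theorem 2.1 of CHT, whatever its shrinkage parameter, and to unshrunken local linear estimators with strictly positive kernels. Part (b) applies to ridging at bandwidth $h$, whatever the ridge parameter. CHT favoured shrinking towards a proper curve estimator, rather than the origin, on grounds of robustness. Under pairwise independence that choice affects mean squared error to first order.

## Appendix: Proofs

Write $z_i=X_i-x$ and $\|Z\|^2=E(Z^2\mid\chi)$. The letters $C$ and $c$ denote positive constants that may change from line to line, but do not depend on $n$, $x$ or the design points.

### A.1. Proof of Theorem 2.1(a)

Let $R$ be the smallest of $H,2H,4H,\dots$ that exceeds $\Lambda$. Then $H\le R\le\max(H,2\Lambda)\le2$, and every radius in $[R,1]$ is regular. It suffices to show that $\|\hat g-g\|^2\le CR^{2s}$. Since $H^{2s}\ge c\rho$,

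$$H\ge ch,\qquad nh^dH^{2s}\ge c,\qquad nH^{2s+d}\ge c. \tag{A.1}$$

Consider any weights $k_i\le C$ that vanish when $|z_i|>r$. Expand $g$ about $x$ to degree $p$. By the first relation in (2), only the remainder, which is at most $Cr^s$, contributes to $\sum w_i\{g(X_i)-g(x)\}$. The other two relations then give

$$\Big\|\sum w_i\{Y_i-g(x)\}\Big\|^2\le C\nu\Big(1+r^{2s}\sum k_i\Big). \tag{A.2}$$

We next show that both targets satisfy

$$\|\tilde g-g\|^2\le CR^{2s}. \tag{A.3}$$

*Target (T1).* By (A.2) and the bound $\|\bar Y-g(x)\|\le C$, we have $\|\tilde g-g\|^2\le C\min\{1,\min_rb(r)\}$. This proves (A.3) if $R>1$. If $R\le1$ then $R$ is regular and is one of the candidate radii. By (A.1),

$$b(R)\le B(nR^d)^{-1}+B^2R^{2s}\le CR^{2s}.$$

*Target (T2).* Here $d=1$ and $s=2$. By (2),

$$\|\tilde g-g\|^2\le\frac C{\tilde\nu+1}+2T^2,\qquad T=\frac1{\tilde\nu+1}\sum\tilde w_i\{g(X_i)-g(x)\}. \tag{A.4}$$

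Put $l_i=L(z_i/H)$, $S_j=\sum l_iz_i^j$ and

$$S=S_0S_2-S_1^2=\sum_{i<j}l_il_j(z_i-z_j)^2.$$

If $S=0$ then the $z_i$ are all equal. Either they all vanish or $\tilde\nu=0$, and in both cases $T=0$.

If $S>0$ then $\tilde w_i=l_i(S_2-z_iS_1)/S_2$ and $\tilde\nu=S/S_2$. Write $g(X_i)-g(x)=z_i\gamma_i$, where $\gamma_i=\int_0^1g'(x+tz_i)\,dt$, so that $|\gamma_i-\gamma_j|\le C|z_i-z_j|$. As in the classical representation of a least squares line as an average of chords,

$$S_2\sum\tilde w_iz_i\gamma_i=\sum_{i<j}l_il_jz_iz_j(z_j-z_i)(\gamma_i-\gamma_j).$$

Therefore

$$|T|\le CS^{-1}\sum_{i<j}l_il_j(z_i-z_j)^2|z_iz_j|. \tag{A.5}$$

In particular $|T|\le C$, which proves (A.3) if $3B^2R>1$.

Suppose now that $3B^2R\le1$, and put $\tau=(H/R)^5$. Then $l_i\ge c\tau$ whenever $|z_i|\le3B^2R$. By regularity and (A.1),

$$S_0\ge\tilde\nu\ge c\tau V(R)\ge c\tau nR\ge cR^{-4}. \tag{A.6}$$

At least $nR/B$ points have $|z_i|\le R$. At least $3BnR-2BnR=BnR$ points have $2R<|z_i|\le3B^2R$. Every real number lies at distance at least $R/2$ from all the points in one of these two groups. Hence

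$$S=\tfrac12\sum_il_i\sum_jl_j(z_j-z_i)^2\ge cS_0\tau nR^3. \tag{A.7}$$

The bound $N(r)\le Bnr$ holds for all $r\ge R$, trivially so for $r>1$. Summing over the shells $2^jR<|z_i|\le2^{j+1}R$ gives, for $k=1$ and $k=3$,

$$\sum_{|z_i|>R}l_i|z_i|^k\le C\tau nR^{k+1}\sum_{j\ge0}2^{j(k-4)}\le C\tau nR^{k+1}.$$

The case $k=1$ and (A.6) show that $\sum_il_i|z_i|\le CRS_0$.

Pairs with $|z_i|,|z_j|\le R$ contribute at most $R^2S$ to the sum in (A.5). Label each remaining pair so that $|z_j|\ge|z_i|$. Then $|z_j|>R$ and $(z_i-z_j)^2\le4z_j^2$, so these pairs contribute at most

$$4\sum_il_i|z_i|\sum_{|z_j|>R}l_j|z_j|^3\le CS_0\tau nR^5\le CR^2S,$$

by (A.7). Thus $|T|\le CR^2$. Together with (A.4) and (A.6), this proves (A.3).

*The shrunken estimator.* Each point with $|z_i|\le R$ has $L(z_i/H)\ge c(H/R)^{2s+d}$. There are at least $cnR^d$ such points, by regularity if $R\le1$, and because $N(R)=n$ if $1<R\le2$. Hence $\hat f(x)\ge c(H/R)^{2s}$. By (A.2), (5), (4) and (A.1),

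$$\Big\|\frac{\sum w_i\{Y_i-g(x)\}}{\nu+\epsilon}\Big\|^2\le C\,\frac{1+h^{2s}\sum k_i}m\le C\Big(\frac{R^{2s}}{nh^dH^{2s}}+h^{2s}\Big)\le CR^{2s}.$$

By (3), $\hat g-g$ is the sum of the variable on the left and $\epsilon(\nu+\epsilon)^{-1}(\tilde g-g)$. Part (a) now follows from (A.3). ∎

### A.2. Proof of Theorem 2.1(b)

All remainders below are uniform in $x\in\mathcal J$. Put $u_i=z_i/h$. For any compactly supported, Riemann integrable $\phi$,

$$E\Big|\frac1{nh^d}\sum\phi(u_i)-f(x)\int_{\mathcal I_x}\phi\Big|\to0. \tag{A.8}$$

For the indicator of a rectangle with sides at most 1, this follows from (7) and the uniform continuity of $f$. It extends to step functions by linearity. It then extends to $\phi$ by bracketing between step functions whose integrals are arbitrarily close.

When $h\le\frac12$, the set $\mathcal I_x$ contains the intersection of $[-1,1]^d$ with an orthant. So the Gram matrices of the monomials of degree at most $p$, for the measure $K(u)\,du$ on $\mathcal I_x$, are uniformly positive definite. Moreover, $\nu_x=\int_{\mathcal I_x}KP_x^2\ge\nu_0$.

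Apply (A.8) to monomials multiplied by $K$. With probability tending to one the empirical Gram matrix is invertible, and $w_i=K(u_i)\hat P(u_i)$, where the coefficients of $\hat P-P_x$ are $o_p(1)$. Further applications of (A.8), to monomials multiplied by $K$ or $K^2$, give

$$\frac\nu{nh^d}=f(x)\nu_x+o_p(1),\qquad \frac{nh^d}{\nu^2}\sum w_i^2=\frac1{f(x)}\int_{\mathcal I_x}K_x^2+o_p(1), \tag{A.9}$$

and $\nu^{-1}\sum w_iQ(u_i)=\int_{\mathcal I_x}K_xQ+o_p(1)$ for each monomial $Q$. Also $\nu^{-1}\sum|w_i|=O_p(1)$, by (2).

The conditional variance of $\bar g$ is $\{\sigma(x)^2+o(1)\}\nu^{-2}\sum w_i^2$. By (2) and Taylor's theorem, its conditional bias is

$$h^s\nu^{-1}\sum w_i\{(u_i\cdot\nabla)^sg(x)/s!+o(1)\}.$$

Consequently

$$\|\bar g-g\|^2=M(x)+o_p(\rho). \tag{A.10}$$

We now check that rule (6) gives $\epsilon=o_p(nh^d)$. Since $H\ge ch$, a rectangle with sides at most $H$ can be split into at most $C(H/h)^d$ rectangles with sides at most $h$. Thus (7) and (A.8) hold with $H$ in place of $h$, and $EF_n(A)\le CH^d$ for rectangles with sides at most $H$.

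For $t\ge1$, the last bound shows that the points with $|z_i|>tH$ contribute at most $Ct^{-2s}$ to $E\hat f(x)$. Apply (A.8) to $L(u)I(|u|\le t)$ and then let $t\to\infty$, to obtain $\hat f(x)\le f(x)+o_p(1)$. Likewise $(nh^d)^{-1}\sum k_i\le f(x)+o_p(1)$. Since $\theta<\nu_0\le\nu_x$ and $f$ is bounded away from zero on $\mathcal J$, (A.9) yields $P(\nu\ge m)\to1$. Under (6), therefore, $P(\epsilon=0)\to1$.

For any $\epsilon=o_p(nh^d)$, (A.9) gives $\epsilon/(\nu+\epsilon)=o_p(1)$. When $\nu>0$ we have $\hat g-\bar g=\epsilon(\nu+\epsilon)^{-1}(\tilde g-\bar g)$. So (A.3), (A.10) and the bound $M\le C\rho$ imply that

$$\|\hat g-\bar g\|^2=o_p(1)\,(\rho+\Lambda^{2s}).$$

Using (A.10) again,

$$\xi=\big|\,\|\hat g-g\|^2-M(x)\big|\big/(\rho+\Lambda^{2s})=o_p(1).$$

By part (a), $\xi\le C$ for every design, and so $E\xi\to0$. Finally,

$$|E(\hat g-g)^2-M(x)|\le E\{\xi(\rho+\Lambda^{2s})\}\le\rho E\xi+CE\Lambda^{2s},$$

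which is (9). ∎

### A.3. Proof of Corollary 2.2

By equivalence of norms, a polynomial of degree at most $p$ on the unit cube has Lipschitz constant at most $C$ times its maximum modulus. Hence there is an integer $\ell=\ell(d,p)$ with the following property. If any cube is divided into $\ell^d$ equal cells, then throughout one cell the modulus of the polynomial is at least half its maximum over the cube.

Let $t\in\{1,\frac12,\frac14,\dots\}$. Choose a cube in $\mathcal I$ with side $t/2$ and a vertex at $x$. Let $\mathcal A_t$ consist of its $\ell^d$ cells and the rectangle $\{y\in\mathcal I:|y-x|\le t\}$. Put $c_0=\frac12(2\ell)^{-d}\min f$, and suppose that

$$|F_n(A)-F(A)|\le c_0t^d\quad\text{for all }A\in\mathcal A_t. \tag{A.11}$$

Then each cell contains at least $c_0nt^d$ design points. Each $P\in\mathcal P$ satisfies $|P(y-x)|\ge\frac12$ throughout some cell, because $P(0)=1$. So for $t/2<r\le t$ we have $V(r)\ge\frac14c_0nt^d$ and $N(r)\le Cnt^d$. All these radii are regular if $B$ is large enough, depending only on $f$, $d$ and $p$. Fix such a $B$. It follows that (A.11) fails whenever $t/2<\Lambda\le t$.

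In particular $\Lambda^d\le D_n/c_0$. In case (iii), Jensen's inequality now gives both (7) and $E\Lambda^{2s}=o(h^{2s})$.

For the other cases, let $\Delta(t)$ be the supremum of $E\{F_n(A)-F(A)\}^2$ over rectangles with sides at most $t$. By Chebyshev's inequality, (A.11) fails with probability at most $Ct^{-2d}\Delta(2t)$. For each $\delta>0$, therefore,

$$\sup_{\mathcal I}E\Lambda^{2s}\le(\delta H)^{2s}+C\sum_tt^{2s-2d}\Delta(2t), \tag{A.12}$$

where the sum is over dyadic $t\in(\delta H,1]$. Since $H^{2s}\le C\rho$ and $\delta$ is arbitrary, it suffices to verify (7) and to show that the sum is $o(\rho)$ for each fixed $\delta$.

In case (i), $\Delta(t)\le Ct^d/n$, so (7) follows from $nh^d\to\infty$. Using $t^{2s}\le t^{1/2}$ and $H\ge ch$, we see that the sum is

$$O(n^{-1}H^{1/2-d})=O\{H^{1/2}(nh^d)^{-1}\}=o(\rho).$$

In case (ii), since $\beta<1$,

$$\Delta(t)\le n^{-1}\Big\{1+2\sum_{k=1}^{n-1}a(k)\Big\}=o(n^{-\beta})$$

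uniformly in $t$. This is $o(h^{2d})$, which gives (7). Since $s>d$, the sum in (A.12) is $o(n^{-\beta})$. It remains only to note that $\rho\ge n^{-\beta}$ for every $h$. ∎

### A.4. Proof of Theorem 3.1

Let $\psi$ be infinitely differentiable, with $\psi(u)=1$ for $|u|\le\frac12$ and $\psi(u)=0$ for $|u|\ge1$.

(a) Take symmetric random signs $\zeta_j$, independent of one another, of the design and of the errors. Put

$$g(y)=c_1\sum_{j=0}^J\zeta_j2^{-js}\psi\{2^j(y-x)\}.$$

The derivatives of orders $1,\dots,s$ of the $j$th term are bounded uniformly in $j$, and vanish unless $2^{-j-1}<|y-x|<2^{-j}$. These sets are disjoint, and $\sum2^{-js}<\infty$. So $g\in\mathcal G$ for some $c_1>0$ not depending on $J$.

The data are determined by the design, the errors and the signs $\zeta_j$ with $2^{-j}>\Gamma$. Given these, $g(x)$ has variance $c_1^2\sum4^{-js}$, summed over $j\le J$ with $2^{-j}\le\Gamma$. The expectation of this variance is a lower bound for the average risk of any estimator, and so for its maximum risk. As $J\to\infty$ the variance increases to at least $c_1^2(\Gamma/2)^{2s}$. Monotone convergence completes the proof.

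(b) We use a sequence with occasional long constant stretches, a familiar device in mixing theory; see for example Doukhan, Massart and Rio (1994).

For integers $t$ and $j\ge0$, declare the block $\{t,\dots,t+2^j-1\}$ *active* with probability $q_j=2^{-(1+\beta)j}$. Give it a mark that is uniform on $\mathcal I$. All these choices are independent. Each integer lies in at least one active block, since $q_0=1$, and almost surely in finitely many, since $\sum2^jq_j<\infty$. Let $X_i$ be the mark of the longest active block containing $i$, taking the leftmost in case of a tie. The sequence is strictly stationary, with uniform marginal distribution.

For $k\ge1$, let $\pi_k$ be the probability that some active block contains both $0$ and $k$. Then

$$\pi_k\le\sum_{2^j>k}2^jq_j=O(k^{-\beta}).$$

Deactivating all blocks that contain both $0$ and $k$ changes the sequence with probability at most $\pi_k$. In the modified sequence, the terms with $i\le0$ are independent of those with $i\ge k$, since they depend on disjoint sets of blocks. Hence $\alpha(k)\le3\pi_k=O(k^{-\beta})$.

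Now choose $j$ with $2n\le2^j<4n$. At least $n$ blocks of length $2^j$ contain $\{1,\dots,n\}$. The expected number of active blocks of length at least $2^j$ that meet $\{1,\dots,n\}$ is at most $\sum_{l\ge j}(2^l+n)q_l=O(n^{-\beta})$. For large $n$, then, each of the former blocks is the only active one among the latter with probability at least $q_j/2$.

These events are disjoint, and on each of them $X_1,\dots,X_n$ all equal the mark of that block. The mark lies at distance at least $\frac14$ from $x$ with probability at least $\frac12$. Therefore

$$P(\Gamma\ge\tfrac14)\ge\tfrac14nq_j\ge cn^{-\beta}.$$

When $\Gamma\ge\frac14$, the means $g=0$ and $g(y)=\lambda\psi\{4(y-x)\}$ produce the same data. Since $v^2+(v-\lambda)^2\ge\lambda^2/2$ for all $v$, any estimator has risk at least $c\lambda^2n^{-\beta}$ under one of them. However, both means are constant near $x$, so for both of them $M(x)\le Cn^{-\beta}$, with $C$ not depending on $\lambda$. For large $\lambda$, (10) cannot hold for both.

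Finally, $\Delta(t)=O(n^{-\beta})=O(h^{2s})$ uniformly in $t$. If $s>d$ this gives (7), and (A.12) gives $\sup_{\mathcal I}E\Lambda^{2s}=O(\rho)$. ∎

### A.5. Proof of Theorem 3.2

(a) Put $\bar X=n^{-1}\sum X_i$. Since $x-\bar X=\sum\ell_i(X_i-\bar X)$, the conditional variance satisfies

$$\sum\ell_i^2\ge(x-\bar X)^2\Big/\sum(X_i-\bar X)^2.$$

Restrict $U$ to $[0,\frac18)$ if $x\ge\frac12$, and to $[\frac34,\frac78)$ otherwise. If also $W<1/(8n)$, then $X_i=U+iW$ for all $i\le n$. Thus $|x-\bar X|\ge\frac14$ and $\sum(X_i-\bar X)^2\le n^3W^2$. The mean squared error is therefore at least

$$cn^{-3}\int_0^{1/(8n)}w^{-2}\,dw=\infty.$$

(b) Let $q_*$ be the integer part of $1/(4h)$, so that $q_*\to\infty$ and $q_*\le n$ for large $n$. For each reduced fraction $j/q\in[0,1)$ with $q\le q_*$, consider the interval

$$[\,j/q,\ j/q+1/(4nq)\,].$$

These intervals lie in $[0,1)$. They are disjoint, because distinct fractions with denominators $q$ and $q'$ differ by at least $1/(qq')\ge1/(nq)$. Their number is asymptotic to $3q_*^2/\pi^2$ (Hardy and Wright, 1979, Theorem 330). So $W$ falls in one of them with probability at least $cq_*/n\ge c/(nh)$.

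If $W$ falls in the interval belonging to $j/q$, then modulo 1 all the design points lie in

$$U+\{0,1/q,\dots,(q-1)/q\}+[0,1/(4q)].$$

Given $W$, this set meets $[x-h,x+h]$ with probability at most $q\{2h+1/(4q)\}\le\frac34$. Hence $P(\Gamma>h)\ge c/(nh)$.

When $\Gamma>h$, an estimator of the stated type takes the same value under $g\equiv0$ as under $g\equiv\lambda$. Its risk under one of them is therefore at least $c\lambda^2/(nh)$. For both means $M(x)\le C/(nh)$, with $C$ not depending on $\lambda$, and $\rho=O\{(nh)^{-1}\}$. For large $\lambda$ this contradicts (10). ∎
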